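# Sharp Limits of Egonet Degrees for Detecting and Localizing Cliques in Sparse Erdős–Rényi Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** The egonet method of Bhadra and Sengupta looks for an anomalous clique by comparing the number of triangles at each node with its degree. We ask how much could be gained by using these $2n$ numbers in any other way. For an Erdős–Rényi network with edge probability $p=n^{-\alpha}$, $0<\alpha<2/3$, and a clique of size $k\sim(4rn^2p^3\log n)^{1/4}$, we find the exact constants $r$ at which detection, partial localization and exact localization become possible. The lower bounds are unconditional and apply to every function of the exact counts. Ranking the egonets is optimal for localization throughout this range. Thresholding the largest egonet statistic is optimal for detection precisely when $\alpha\ge1/3$. As a consequence, a typical such network has bounded clique number, yet has the same degree and triangle count at every node as a network containing a clique of polynomial size.

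## 1 Introduction

The egonet of a node is the subgraph induced on its neighbors. Egonets are cheap to compute and are a familiar tool for finding anomalies (Akoglu et al., 2010). Bhadra and Sengupta (arXiv:1807.08925) use them for two tasks: *detection* of a planted clique, and *localization* of its nodes. We study their problem under the simplest background model:

$$H_0:\ G\sim G(n,p)\qquad\text{vs.}\qquad H_1:\ G\sim G(n,p)\cup K_S,$$

where $K_S$ is the complete graph on a uniformly random set $S$ of $k$ nodes.

In this model their statistics depend only on the degrees $D_i$ and the egonet degrees $E_i$, where $E_i$ is the number of triangles containing $i$. We call $\Phi=(D,E)$ the *egonet profile*. Their sufficient conditions are stated up to order of magnitude, and no converse is given. It is therefore unclear whether a better use of the profile could find much smaller cliques.

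Existing lower bounds do not settle this. Those of Arias-Castro and Verzelen (2014) and Bogerd et al. (2021) concern the whole network. For $p=n^{-\alpha}$, the whole network reveals even a clique of large constant size, and constant-degree polynomials suffice to see it (cf. Yu et al., 2024). Any obstacle must come from information that the profile discards.

The closest results on such summaries are of two kinds. Mukherjee et al. (2018) obtain sharp constants for degree-based tests in the $\beta$-model, where the degrees are a sufficient statistic. Hsieh et al. (2026) prove total variation bounds for one subgraph count of a noisy Gaussian matrix, and local limit theorems cover a fixed number of counts in random graphs (Gilmer and Kopparty, 2016; Sah et al., 2024). The profile is not sufficient and consists of $2n$ dependent, noiseless integers. A lower bound must also exclude tests that exploit their arithmetic.

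Our main contribution is the sharp boundary for all procedures based on $\Phi$, when $p=n^{-\alpha}$ and $0<\alpha<2/3$. The boundaries have the form known for sparse normal means (Ingster, 1997; Donoho and Jin, 2004; Genovese et al., 2012). The work lies in proving that the exact profile is no more informative than that model. To our knowledge, no such lower bound was known even at the level of exponents.

Section 2 describes the procedures, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Appendix.

*Notations:* Limits are as $n\to\infty$. We write $a\lesssim b$ for $a=O(b)$, and $\tilde O$ hides powers of $\log n$. An event holds *with overwhelming probability* (wop) if it fails with probability $O(n^{-C})$ for every $C$. We write $A$ for the adjacency matrix, $J$ and $\mathbf 1$ for the all-ones matrix and vector, and $\mathbf e_i$ for basis vectors. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|w\|_*^2=\|w\|^2+(\mathbf 1^\top w)^2$.

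## 2 The egonet profile

Throughout, $\alpha\in(0,2/3)$ and $r>0$ are fixed and known, and

$$p=n^{-\alpha},\quad \sigma^2=\tfrac12n^2p^3,\quad \omega=\max\{1,\sqrt n\,p\},\quad \beta=\tfrac12+\tfrac{3\alpha}4,\quad k=\lceil(4rn^2p^3\log n)^{1/4}\rceil .$$

Thus $k=n^{1-\beta+o(1)}$. The centered egonet degree is $T_i=E_i-p\binom{D_i}2$. Under $H_0$ its standard deviation is about $\sigma$. Membership in $S$ raises it by about $k^2/2\sim\sigma\sqrt{2r\log n}$.

Bhadra and Sengupta propose two procedures.

- The *egonet test*, with a parameter $c_0>1$, rejects if for some $i$
$$T_i>\sqrt{2c_0\tbinom{D_i}2p(1-p)\log n}+\tfrac{2c_0}3\log n .$$
- The *ranking algorithm* lists the nodes by decreasing $T_i$ and returns the longest initial segment that is a clique. When it succeeds, $S$ consists of the $k$ largest $T_i$.

We also use a *count test* in the spirit of higher criticism. Put

$$Z_i=\frac{T_i-p^2\big(\frac12\sum_jD_j-p\binom n2\big)}{\sigma},\qquad x_y=\sqrt{2y\log n},\qquad F_y=\sum_i f(Z_i),$$

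where $f$ is a translate of a fixed smooth nondecreasing function, equal to $0$ below $x_y-1$ and to $1$ above $x_y$. The test rejects when $F_y$ is large.

## 3 Theoretical results

### 3.1 Detection and localization

Define

$$\rho(\alpha)=\begin{cases}3\alpha/4,&\alpha\le1/3,\\ (1-\sqrt{1-\beta})^2,&\alpha\ge1/3.\end{cases}$$

**Theorem 3.1 (Detection).**

(a) If $r<\rho(\alpha)$, the total variation distance between the laws of $\Phi$ under $H_0$ and $H_1$ tends to $0$.

(b) If $r>\rho(\alpha)$, a test based on $\Phi$ has both error probabilities tending to $0$. For $\alpha\ge1/3$ the egonet test works, with $c_0$ close enough to $1$. For $\alpha<1/3$ a count test works.

(c) If $r<(1-\sqrt{1-\beta})^2$, the power of the egonet test tends to $0$ for every $c_0>1$. This bound exceeds $\rho(\alpha)$ when $\alpha<1/3$.

**Theorem 3.2 (Localization).** Assume $H_1$.

(a) If $r<\beta$, every estimator $\widehat S(\Phi)$ of size $k$ has $\mathbb E|\widehat S\cap S|=o(k)$. If $r>\beta$, the $k$ largest $T_i$ give $\mathbb E|\widehat S\cap S|=(1-o(1))k$.

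(b) If $r<(1+\sqrt{1-\beta})^2$, every estimator $\widehat S(\Phi)$ has $\mathbb P(\widehat S=S)\to0$. If $r>(1+\sqrt{1-\beta})^2$, the $k$ largest $T_i$ form $S$, and the ranking algorithm returns $S$, with probability tending to $1$.

**Remark 3.1.** By the first moment method, $G(n,p)$ has clique number at most $1+2/\alpha$ with probability tending to $1$. By Theorem 3.1(a), with probability tending to $1$ it also has exactly the same profile as some graph containing a clique of size $n^{1/2-3\alpha/4}$.

### 3.2 From approximate to exact agreement

The lower bounds rest on the following result. It says that a few random nodes erase small differences between two profiles, including all arithmetic ones.

**Theorem 3.3 (Transfer).** For each $c>0$ there is a sequence $n_0=o(n)$ with the following property. Let $G_0,G_1$ be graphs on a set $W$ of $n-n_0$ nodes such that

$$D(G_0)=D(G_1),\qquad |G_0\triangle G_1|\le n^{-c}\sigma^2/\omega^2,\qquad \|E(G_0)-E(G_1)\|_*\le n^{-c}\sigma. \tag{1}$$

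Let $\iota:W\to[n]$ be a uniformly random injection. Form $G_a^+$ from $\iota(G_a)$ by including each pair not inside $\iota(W)$ independently with probability $p$. Then, uniformly in $G_0$ and $G_1$,

$$d_{TV}\big((\iota,\Phi(G_0^+)),\,(\iota,\Phi(G_1^+))\big)\to0 .$$

We apply this to a graph with a clique and a graph obtained from it by degree-preserving changes. In the second graph the clique has been dissolved, and each former member has regained its lost triangles by a slightly biased choice of neighbors.

### 3.3 Summary

| Task | Critical $r$ | Attained by |
|---|---|---|
| Detection, $\alpha<1/3$ | $3\alpha/4$ | count test |
| Detection, $\alpha\ge1/3$ | $(1-\sqrt{1-\beta})^2$ | egonet test |
| Partial localization | $\beta$ | $k$ largest $T_i$ |
| Exact localization | $(1+\sqrt{1-\beta})^2$ | ranking algorithm |

Bhadra and Sengupta summarize their requirement as $k^2\gg np\sqrt{\log n}$. Their finer condition for known edge probabilities reaches the order $np^{3/2}\sqrt{\log n}$ when $\alpha<2/5$. The latter order is the correct one for all $0<\alpha<2/3$, and the table gives the constants.

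## 4 Discussion

In this model the egonet method extracts almost everything its summary contains. A rule based on the profile cannot improve the localization thresholds, and can improve detection only by a constant factor, when $\alpha<1/3$. Larger gains need more than degrees and triangle counts.

The lower bounds persist when $p$ is unknown or the null class is enlarged. They cover the Erdős–Rényi statistics of Bhadra and Sengupta, with $p$ known or estimated. They do not cover their Chung–Lu and spectral statistics, which use more than $\Phi$. We do not treat constant $p$, the critical values of $r$, or sharp constants for a given inhomogeneous background.

## 5 Appendix

Let $L=\log^2n$. For some $c=c(\alpha)>0$,

$$k^2=\tilde O(\sigma),\qquad k\omega\le n^{-c}\sigma,\qquad \sigma/\omega\le\sqrt{np},\qquad kp\le\omega. \tag{2}$$

A random quantity is *negligible* if it is at most $n^{-c'}\sigma$ with probability tending to $1$, for some $c'=c'(\alpha)>0$.

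By the scalar and matrix Bernstein inequalities (Tropp, 2012), wop the degrees of $G(n,p)$ are within $\tilde O(\sqrt{np})$ of their mean, codegrees are within $O(\omega L)$ of theirs, and $\|A-pJ\|=\tilde O(\sqrt{np})$. The same holds for degrees and codegrees into a fixed set. We discard the failure of wop events inside expectations of polynomially bounded quantities.

We use two standard lemmas. Write $h(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$.

**Lemma 5.1 (Hellinger distance).** We have $d_{TV}\le h$ and $h^2\le \mathrm{KL}$. The function $h^2$ is jointly convex, subadditive over products, and nonincreasing under Markov kernels. If $X\sim\mathrm{Bin}(N,q)$ with $q\le1/2$, then $h(X+d,X+d')^2\lesssim(d-d')^2/(Nq)$.

The last bound also compares the results of adding $d$ and $d'$ uniformly chosen new elements to a $q$-random set, since both results are uniform given their size.

**Lemma 5.2 (Efron–Stein).** The variance of a Hilbert-valued function of independent variables is at most half the sum of its mean squared changes when one variable is resampled. A Bernoulli($p$) variable contributes at most $p$ times the mean squared difference between the values at $1$ and at $0$.

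Adding the pair $e=ij$ changes $E$ by

$$\partial_e(G)=\sum_lA_{il}A_{jl}(\mathbf e_i+\mathbf e_j+\mathbf e_l).$$

**Lemma 5.3.** Wop, any two graphs $G',G''$ with equal degrees, each within $O(np)$ edge changes of $G(n,p)$, satisfy

$$\sum_e\|\partial_e(G')-\partial_e(G'')\|_*^2=\tilde O(np)\,|G'\triangle G''|.$$

*Proof.* The term for $ij$ is at most $11(A'^2-A''^2)_{ij}^2$ plus the number of $l$ with $A'_{il}A'_{jl}\neq A''_{il}A''_{jl}$. The latter numbers sum to $O(np)|G'\triangle G''|$. For $M=A'-A''$ we have $MJ=JM=0$, so $A'^2-A''^2=M(A'-pJ)+(A''-pJ)M$. Both centered matrices have operator norm $\tilde O(\sqrt{np})$. ∎

### 5.1 Proof of Theorem 3.3

Put $\zeta=n^{\min\{\alpha,c,1/3\}/20}$. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $|y|_{\mathbb T}$ be the distance from $y$ to $2\pi\mathbb Z$.

For a random vector $X\in\mathbb Z^n\times\mathbb Z^n$, let $h_X(w)=h(X,X+w)$. This function is even and subadditive, and it does not increase when an independent vector is added to $X$. A vector $w\in\mathbb Z^n$ is understood to shift the $E$ half. By Plancherel,

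$$h_X(w)^2=\int|1-e^{\mathrm i\langle\theta,w\rangle}|^2\,d\nu_X(\theta), \tag{3}$$

where $\nu_X$ is the probability measure whose density is the squared modulus of the Fourier transform of $\sqrt{\mathbb P(X=\cdot)}$.

Call $X$ *$\kappa$-smooth* if there is $Q\succeq0$ with $\operatorname{tr}Q\le n\kappa$ such that

$$h_X(w)^2\le w^\top Qw+\zeta^2\kappa(\mathbf 1^\top w)^2\quad\text{for all }w\in\mathbb Z^n\text{ with }3\mid\mathbf 1^\top w. \tag{4}$$

Every $X$ is $2$-smooth.

The $n_0$ extra nodes are chosen in successive disjoint *blocks*, each divided into *cells*. Pairs inside a cell are *hidden*, and all other pairs meeting a block are *revealed*. Let $\Psi$ be the change in $\Phi$ caused by the hidden edges of one block. No triangle contains hidden pairs from two blocks, or a hidden pair and a pair inside $\iota(W)$. Given the revealed pairs, the vectors $\Psi$ are therefore independent, their effects add, and they do not depend on the graph on $\iota(W)$.

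**Claim.** Suppose that, given the revealed pairs, the sum of the $\Psi$'s so far is within expected total variation distance $o(1)$ of a $\kappa$-smooth $X$, where $\zeta^{11}/\sigma^2\le\kappa\le2$. Then one more block of $O(n/\zeta^4)$ nodes gives the same statement with $C\kappa/\zeta$ in place of $\kappa$.

**Choosing the block:** Put

$$z=\min\{1,np^2\kappa\},\qquad m'=\lfloor z/(\zeta^4p^2\kappa)\rfloor,\qquad \Delta=\lceil\zeta^7\omega^2/(np^2)\rceil.$$

Then $\Delta p\to0$ and $m'\gg1/p$. Let $V$ be a uniformly random list of $m\asymp n/\zeta^4$ unused nodes, cut into cells of size $m'$.

Using only positions in the list, fix edge-disjoint 4-cycles $\gamma_1,\dots,\gamma_N$ of hidden pairs, with each node on at most $\Delta$ cycles and

$$N\asymp m\Delta\asymp\zeta^3\omega^2/p^2\ge\zeta^3n .$$

To do so, pair up the nodes of each cell and take a nearly regular graph on the pairs. Sign the edges of each cycle alternately, and let $i_aj_a$ be a positive edge of $\gamma_a$.

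Let $x$ be the hidden edges of $V$. For a hidden pair $e$, write $\partial_e=\partial_e^\circ+\partial'_e(x)$, where $\partial'_e$ collects the terms with $l$ in the cell of $e$. The vector $u_a=\sum_{e\in\gamma_a}\pm\partial_e^\circ$ is determined by revealed pairs. The leading terms at its four nodes cancel, so $\|u_a\|=O(\omega L)$ wop. Define

$$\mathcal R(\theta)=\frac1N\sum_a|\langle\theta,u_a\rangle|_{\mathbb T}^2,\qquad \mathcal S(\theta)=\frac1{m(n-m)}\sum_{i\in V,\,l\notin V}|\theta_i-\theta_l|_{\mathbb T}^2 .$$

**Bounding $\mathcal R$ and $\mathcal S$:** Let $Y=X+\Psi$, with independent summands given the revealed pairs. Let $\mu$ be its law, and $\mu_e^0,\mu_e^1$ its laws given $x_e$. We use the familiar combination of mutual information and Hellinger distance (Bar-Yossef et al., 2004). The hidden edges are independent and $\Psi$ takes at most $n^{4n}$ values, so

$$p\sum_e\big[h(\mu_e^0,\mu)^2+h(\mu^1_e,\mu)^2\big]\le\sum_eI(x_e;Y)\le I(x;Y)\le4n\log n .$$

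By symmetry, each bracket has expectation $O(n\log n/(pmm'))=O(\zeta^8p\kappa\log n/z)$. This is $O(z/\zeta^2)$, both when $z=1$ and when $z=np^2\kappa$.

Since $V$ is random, $\mathbb EQ_{ll}\le2\kappa$ for $l\in V$. The terms of $\partial_e'(x)$ have independent coefficients of variance at most $p^2$. So the quadratic form in (4), evaluated at $\partial'_e(x)-\mathbb E_x\partial'_e$, has expectation $O(m'p^2\zeta^2\kappa)=O(z/\zeta^2)$.

Let $x^*$ be an independent copy of $x$. For $e=ij$, put $v_e=(\mathbf e_i+\mathbf e_j,\ \partial^\circ_e+\partial'_e(x^*))$. Convexity gives

$$h(\mu^1_e,\mu_e^0+v_e)^2\le\mathbb E_x\,h_X(\partial'_e(x)-\partial_e'(x^*))^2 .$$

The triangle inequality now gives $\mathbb E\,h_Y(v_e)^2\lesssim z/\zeta^2$.

Around a cycle the degree halves of the $v_e$ cancel, so $u_a=\sum\pm v_e-\sum\pm\partial_e'(x^*)$. The means of the $\partial'_e$ also cancel, because

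$$\mathbb E_x\partial'_{ij}=p^2[(m'-3)(\mathbf e_i+\mathbf e_j)+\mathbf 1_{\rm cell}].$$

As $h_Y\le h_X$, we get $\mathbb E\,h_Y(u_a)^2\lesssim z/\zeta^2$. Also $h_Y(\mathbf e_i-\mathbf e_l)^2\le2(Q_{ii}+Q_{ll})$. By (3) and Markov's inequality, the set $\mathcal B$ of frequencies whose $E$ half satisfies

$$\mathcal R(\theta)\le z/\zeta,\qquad\mathcal S(\theta)\le\zeta\kappa \tag{5}$$

has $\nu_Y(\mathcal B)\to1$ in probability.

**Locating the frequencies in $\mathcal B$:** For $\theta\in\mathbb T^n$, let $t$ minimize $\sum_{l\notin V}|\theta_l-t|^2_{\mathbb T}$, and let $\theta^0\in(-\pi,\pi]^n$ represent $\theta-t\mathbf 1$. We show that, with probability tending to $1$, every $\theta$ satisfying (5) has

$$\|\theta^0\|^2\lesssim n\kappa/\zeta,\qquad|3t|_{\mathbb T}^2\lesssim\zeta\kappa. \tag{6}$$

Put

$$\Gamma=\sum_{l\notin V}(\theta^0_l)^2,\qquad\Gamma_V=\sum_{i\in V}(\theta_i^0)^2,\qquad\Gamma_a=\sum_{l\notin V}|\theta_l+\theta_{i_a}+\theta_{j_a}|_{\mathbb T}^2\ \ge\Gamma .$$

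The triangle inequality gives

$$\Gamma_V\lesssim m\mathcal S+\frac mn\Gamma,\qquad n\,|t+\theta_{i_a}+\theta_{j_a}|_{\mathbb T}^2\lesssim\Gamma_a. \tag{7}$$

*Step 1: one frequency.* Condition on the pairs inside $V$. Let $\mathcal F_a$ be generated by the products $A_{il}A_{jl}$ with $l\notin V$ and $ij\in\gamma_1\cup\dots\cup\gamma_a$. Given $\mathcal F_{a-1}$, the neighborhoods in $V$ of different $l$ are independent. Each is a $p$-random set conditioned to contain certain nodes and not to contain certain cycle edges.

Call $l$ *lost* for $a$ if a product known to equal $1$ joins $l$ to a node that lies on $\gamma_a$ or is joined to $\gamma_a$ by a cycle edge. Suppose $l$ is not lost. Each unforced node is adjacent to $l$ with conditional probability at most $p$. So with probability $1-O(\Delta p)$, no node outside $\gamma_a$ that is joined to it by a cycle edge is adjacent to $l$. Given this, only the diagonals of $\gamma_a$ can constrain its four nodes. Hence $l$ has no neighbor on $\gamma_a$ with probability at least $1/2$, and has exactly $i_a,j_a$ with probability at least $p^2/2$.

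The contribution of $l$ to $\langle\theta,u_a\rangle$ therefore has a conditional characteristic function of modulus at most $1-c_1p^2|\theta_l+\theta_{i_a}+\theta_{j_a}|_{\mathbb T}^2$, for a constant $c_1>0$.

Wop, each $a$ loses $O(\Delta np)=o(n)$ nodes, and each $l$ is lost $O(mp\Delta^2)=o(N)$ times. By Markov's inequality and (7), lost nodes carry at most half of $\Gamma_a$ for all $a$ in a set $\mathcal A=\mathcal A(\theta)$ of size at least $N/2$. Since $|y|_{\mathbb T}^2\ge2(1-\cos y)$,

$$\mathbb E\big[|\langle\theta,u_a\rangle|_{\mathbb T}^2\mid\mathcal F_{a-1}\big]\gtrsim\min\{1,p^2\Gamma_a\}\qquad(a\in\mathcal A). \tag{8}$$

*Step 2: all frequencies.* We use the PAC-Bayes margin argument (Langford and Shawe-Taylor, 2002). Fix a dyadic $\eta\in[1/n,1]$. Let $\chi_a(\phi)$ indicate that $|\langle\phi,u_a\rangle|_{\mathbb T}\ge2\eta$, and let $q_a(\phi)=\mathbb E[\chi_a(\phi)\mid\mathcal F_{a-1}]$. Then $\mathbb E\exp\sum_a(q_a/2-\chi_a)\le1$ for each $\phi$.

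Fix a prior $\Pi$ on $\mathbb T^n$. By Markov's inequality and the variational formula for relative entropy, with probability at least $1-1/n$ every probability measure $\Pi'$ satisfies

$$\int\sum_a(q_a/2-\chi_a)\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+\log n .$$

Let $\Pi_\theta$ be the wrapped Gaussian centered at $\theta$ with coordinate standard deviation $\eta/(\omega L^2)$. Let $\Pi$ give half its mass to the uniform law, and spread the other half evenly over the $\Pi_{t'\mathbf 1}$, with $t'$ in a grid of mesh about $n^{-3}$. Then

$$\eta^2\,\mathrm{KL}(\Pi_\theta\|\Pi)=\tilde O\big(\min\{n,\omega^2\|\theta^0\|^2\}+1\big).$$

When $\|u_a\|=O(\omega L)$, the Gaussian perturbation moves $\langle\theta,u_a\rangle$ by at most $\eta$ wop. Thus, with probability $1-O(1/n)$, for all $\theta$,

$$\#\{a:|\langle\theta,u_a\rangle|_{\mathbb T}\ge\eta\}\ge\tfrac12\sum_a\mathbb P\big(|\langle\theta,u_a\rangle|_{\mathbb T}\ge3\eta\mid\mathcal F_{a-1}\big)-\mathrm{KL}(\Pi_\theta\|\Pi)-O(\log n).$$

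Multiply by $\eta^2/N$, sum over the $O(\log n)$ values of $\eta$, and use (8). This gives

$$\frac1N\sum_{a\in\mathcal A}\min\{1,p^2\Gamma_a\}\lesssim\mathcal R(\theta)+\zeta^{-2}\min\{1,p^2\|\theta^0\|^2\}+\frac1n. \tag{9}$$

*Step 3: deduction of (6).* Under (5), inequality (7) gives $\min\{1,p^2\|\theta^0\|^2\}\lesssim\min\{1,p^2\Gamma\}+z$. Since $\Gamma\le\Gamma_a$, the term in $\Gamma$ is absorbed into the left side of (9). That side is then $O(z/\zeta)$.

The average of $(\theta^0_{i_a})^2+(\theta^0_{j_a})^2$ over $a$ is $O(\Gamma_V/m)$. So some $a\in\mathcal A$ satisfies this bound and also

$$\Gamma\le\Gamma_a\lesssim z/(\zeta p^2)\le n\kappa/\zeta.$$

By (7), $\Gamma_V\lesssim m\zeta\kappa$. Finally $3t\equiv(t+\theta_{i_a}+\theta_{j_a})-\theta^0_{i_a}-\theta^0_{j_a}$, and (6) follows.

**Proving the Claim:** Project $\sqrt\mu$ onto the frequencies in $\mathcal B$ and normalize, obtaining a function $\psi$. Let the new $X$ have mass function $|\psi|^2$. Its Hellinger distance from $Y$ is at most $\|\psi-\sqrt\mu\|_2$, which tends to $0$ in probability. For $3\mid\mathbf 1^\top w$,

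$$h_X(w)^2\le\|\psi(\cdot-w)-\psi\|_2^2\le\frac2{\nu_Y(\mathcal B)}\int_{\mathcal B}\Big(\langle\theta^0,w\rangle^2+|3t|^2_{\mathbb T}(\mathbf 1^\top w/3)^2\Big)d\nu_Y .$$

By (6), this $X$ is $(C\kappa/\zeta)$-smooth. On the event of probability $o(1)$ that (6) fails or $\nu_Y(\mathcal B)<1/2$, take $X$ uniform on a sufficiently large box. This proves the Claim.

**Conclusion:** Start from $X=0$ and apply the Claim a bounded number of times, until $\kappa<\zeta^{11}/\sigma^2$. This uses $n_0=O(n/\zeta^4)$ nodes. The right side of (4) is now $w^\top Q^*w$ with $\operatorname{tr}Q^*\le2n\zeta^{13}/\sigma^2$.

Condition on the blocks and the revealed pairs. The remaining randomness in $\iota$ is a uniform relabelling of $W$. With hidden edges deleted, the two profiles differ by a shift $w'+w''$ of the $E$ half, whose sum is divisible by $3$. Here $w'$ counts triangles inside $\iota(W)$, and $w''$ counts triangles with one node in a block.

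Fix $\theta\in\mathbb R^n$. Exchangeability gives $\mathbb E\langle\theta,w'\rangle^2\lesssim\|\theta\|^2\|w'\|_*^2/n$.

Let $M$ be the difference of the adjacency matrices of $\iota(G_1)$ and $\iota(G_0)$. Let $B$ be the adjacency matrix between $\iota(W)$ and the blocks, and $\bar B=B-pJ$. Since $M\mathbf 1=0$, we have $\langle\theta,w''\rangle=\frac12\langle M,K\rangle$, where $K$ has zero diagonal and

$$K_{ij}=\sum_{l\notin\iota(W)}\theta_l\bar B_{il}\bar B_{jl}+(\theta_i+\theta_j)\big((BB^\top)_{ij}-n_0p^2\big)\qquad(i\ne j).$$

The spectral and codegree bounds give $\|K\|_F^2=\tilde O(n\omega^2)\|\theta\|^2$ wop, for all $\theta$.

Symmetric matrices with zero diagonal and zero row sums form an irreducible representation of the symmetric group of $W$, of dimension $|W|(|W|-3)/2$. Schur orthogonality gives $\mathbb E\langle M,K\rangle^2\lesssim\|M\|_F^2\|K\|_F^2/n^2$.

By (1), $\mathbb E\langle\theta,w'+w''\rangle^2=\tilde O(n^{-c}\sigma^2)\|\theta\|^2/n$. Summing over the eigenvectors of $Q^*$,

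$$\mathbb E\,h_X(w'+w'')^2=\tilde O(\zeta^{13}n^{-c})\to0 .$$

Replacing the sum of the $\Psi$'s by $X$ costs $o(1)$ in each model, and the theorem follows. ∎

### 5.2 Dissolving the clique

Degree-preserving switchings are classical (McKay and Wormald, 1990). We use them to build the pair of graphs needed in Theorem 3.3.

**Proposition 5.4.** Let $|W|=(1-o(1))n$ and $r'>r$. There are $U\subset W$ with $|U|\asymp n$ and a random triple $(S,G_0,G_1)$, with $S$ a uniform $k$-subset of $U$, such that the following hold.

(i) The pair $(S,G_1)$ is within $o(1)$ in total variation of $(S,G(W,p)\cup K_S)$.

(ii) Condition (1) holds with probability tending to $1$, for some $c=c(\alpha)>0$.

(iii) Up to $o(1)$ in total variation, jointly with $S$, the graph $G_0$ is a function of data $\mathcal H$ and $(\xi_i)_{i\in U}$. Here $\mathcal H$ is independent of $S$. Given $(S,\mathcal H)$, the $\xi_i$ are independent, with law $P_1$ on $S$ and $P_0$ elsewhere. If all have law $P_0$, the function returns $G(W,p)$. The ratio $\Lambda=dP_1/dP_0$ satisfies, for each real $z$ and uniformly in $\mathcal H$,

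$$\mathbb E_{P_0}\Lambda^z=n^{r'z(z-1)+o(1)}. \tag{10}$$

*Proof.* Fix a large integer $g$, and let $\ell=\lfloor n/g^2\rfloor$. Divide $W$ as follows.

- There are $2\ell$ *groups* of $g$ nodes, each with a *leader*. The leaders form two sets $U,U'$ of size $\ell$.
- There are three sets $W_1,W_2,W_3$ of size $\ell$.
- The remaining nodes form $g$ ordered *layers*, each of size at least $(1-3/g)n/g$.

Let $G\sim G(W,p)$ be independent of $S$.

**Replacing the clique by stars:** Let $d_i$ be the number of non-neighbors of $i\in S$ within $S$, and let $2b=\sum_i d_i$. Each $i\in S$ scans $W_1$ in random order until it finds $d_i$ non-neighbors. Adding these edges to $G$ gives $G_2$.

To form $G_1$, start from $G\cup K_S$. Scan the pairs of $W_2$ in random order and add the first $b$ non-edges. Match their $2b$ endpoints $u$ with the $2b$ star endpoints $j\in W_1$, counting multiplicity. For each matched pair we make a *move*: scan a part of $W_3$ in random order until some $l$ is adjacent to $u$ but not to $j$, and replace $ul$ by $jl$.

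The parts of $W_3$ are assigned as follows. Two moves must use different parts if they share an endpoint, or if their endpoints in $W_2$ form a scanned pair. Wop each node of $W_1\cup W_2$ lies in $\tilde O(1)$ previously scanned pairs, so $\tilde O(1)$ parts of nearly equal size suffice. By construction, $D(G_1)=D(G_2)$ and $|G_1\triangle G_2|=O(k^2)$.

By Lemma 5.1, the additions in $W_2$ cost $h^2=O(k^4/(n^2p))=o(1)$. The moves act on disjoint sets of pairs. For one move, condition on which nodes $l$ are adjacent to exactly one of $u,j$. Those adjacent to $j$ form a $\frac12$-random subset, and the move adds one uniform element to it. The total cost is $h^2=\tilde O(k^2/(np))=o(1)$. This proves (i).

**Triangles in $G_1$ and $G_2$:** Call a pair *examined* if it lies inside $S$ or was scanned. Condition on the scans and on the values of the examined pairs. All other pairs remain independent and are common to both graphs. By Lemmas 5.2 and 5.3, the conditional variance of $E(G_1)-E(G_2)$ in the norm $\|\cdot\|_*$ is $\tilde O(k^2\omega^2)$. So its fluctuation is negligible.

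Let $R_a$ equal $A(G_a)-p$ on examined pairs and $0$ elsewhere. Put $M=R_1-R_2$ and $\varrho=R_1\mathbf 1=R_2\mathbf 1$. Expand each triangle as a product of three factors $p+R_a$. The terms that depend only on examined degrees cancel, leaving the conditional mean

$$\tfrac12\operatorname{diag}(R_1^3-R_2^3)+pM\varrho. \tag{11}$$

Wop each star scan has length at most $2k$, the scan in $W_2$ has length at most $2k^2$, and each move scans at most $L/p$ nodes.

Consider first the cubic term. Apart from triangles inside $S$, there are only two types of examined triangle. Those with two nodes in $S$ and one in $W_1$ have expected number $O(k^4/n)$, which is negligible. Those inside $W_2$ have expected number $o(1)$. The triangles inside $S$ contribute $s_0\mathbf 1_S$ through $R_1$, where $s_0=(1-p)^3\binom{k-1}2$. Through $R_2$ they contribute a vector with mean squared $*$-norm $O(k^3)$.

The term $pM\varrho$ has coordinate sum zero. For $i\in S$, both $d_i$ and $\varrho_i$ equal $(1-p)(k-1)+\tilde O(\sqrt k)$ wop. A node $v\notin S$ lies in $\tilde O(1/p)$ examined pairs and $\tilde O(1)$ changed pairs, so $p\varrho_v=\tilde O(1)$. Hence $pM\varrho$ equals $p(1-p)^2(k-1)^2+\tilde O(k+pk^{3/2})$ on $S$. It is $\tilde O(1+pk)$ on $O(k^2)$ other nodes, and zero elsewhere.

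Set $s=s_0+p(1-p)^2(k-1)^2\sim k^2/2$. By (2), the following are negligible:

$$\|E(G_1)-E(G_2)-s\mathbf 1_S\|,\qquad|\mathbf 1^\top(E(G_1)-E(G_2))-ks_0|. \tag{12}$$

Let $G_2'$ be defined like $G_2$, but with every $d_i$ replaced by $\bar d=\lfloor(1-p)(k-1)\rfloor$. Since $\mathbb E\sum_i(d_i-\bar d)^2=O(k^2)=o(np)$, Lemma 5.1 gives $d_{TV}((S,G_2),(S,G_2'))\to0$. We form $G_0$ from $G_2$ by the random procedure below, and may analyze that procedure on $G_2'$.

**Restoring the triangles:** Fix a group. Give a layer node the *color* $i$ if $i$ is its only neighbor in the group. In each layer choose, uniformly at random, $q=\lfloor(1-4/g)np/g\rfloor$ disjoint *tuples*, each containing one node of every color. This is possible wop; if it is not, leave the group unchanged. Given the tuples as sets and the group's edges outside them, their colorings are independent uniform bijections.

For a node $j$ of a tuple, let $y_j$ count its neighbors among the leader's original nodes in the tuples of earlier layers. Let $[y]$ denote $y$ clipped to $[-\omega L,\omega L]$, and let $\lambda$ be a parameter of the group. In each tuple, the leader's node $j$ exchanges colors with another node $j'$ with probability

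$$\tfrac1g\big(\lambda[y_{j'}-y_j]\big)_+ .$$

These choices are independent given the original graph. Each such *switch* changes four pairs and preserves all degrees.

Given the colorings, the $y_j$ in layer $a$ are independent $\mathrm{Bin}((a-1)q,p)$ variables. Define

$$\sigma_g^2=\sum_{\text{tuples}}\frac{g-1}{2g}\,\mathbb E\big((y_{j'}-y_j)\,[y_{j'}-y_j]\big)=(1+o(1))(1-1/g)^2(1-4/g)^2\sigma^2 .$$

Take $\lambda_i=s/\sigma_g^2$ for leaders in $S$, and $\lambda_i=0$ on $U\setminus S$. On $U'$ take $\lambda_i=\lambda'$, where $3(ks+\ell\lambda'\sigma_g^2)=ks_0$. Then

$$\max_i|\lambda_i|=\tilde O(1/\sigma),\qquad\lambda'=\tilde O(k/(n\sigma)),\qquad\sum_i|\lambda_i|=\tilde O(k/\sigma).$$

Since $\mathbb E|y_{j'}-y_j|\lesssim np^2/\omega$, the expected number of switches is $\tilde O(k\sigma/\omega)$. By (2), this gives the second condition in (1).

Let $w$ be the change in $E$ caused by all switches. We show that

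$$\Big\|w-\sigma_g^2\sum_i\lambda_i\mathbf e_i\Big\|\quad\text{and}\quad\Big|\mathbf 1^\top w-3\sigma_g^2\sum_i\lambda_i\Big|\quad\text{are negligible}. \tag{13}$$

The contribution of $U'$ to the first sum has norm $O(ks/\sqrt n)$, which is negligible. So (12) and (13) imply (ii).

Condition on the tuples and on all pairs between group nodes and other nodes. The remaining pairs $x$ are independent Bernoulli($p$).

**Variance of $w$:** A tuple switches with probability at most $|\lambda|\omega L$. By Bernstein's inequality, the following hold wop:

- There are $o(np)$ switches in all.
- At most $L$ switches occur in tuples containing a given node.
- Within one group, $\tilde O(\omega)$ switches occur in tuples containing a neighbor of a given layer node.

The stars change a codegree by $\tilde O(1+kp)$. Hence codegrees between group nodes and layer nodes stay within $\tilde O(\omega)$ of $|W|p^2$ after any subset of the switches. It follows that doing or undoing one switch changes $E$ by $\tilde O(\omega)$ in $\|\cdot\|_*$.

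Apply Lemma 5.2 to three kinds of independent variable: the auxiliary randomness of each tuple, the set of pairs from each layer node to earlier layers, and each remaining pair. The first kind contributes $\tilde O(\omega^2)$ times the expected number of switches. So does the third, by Lemma 5.3.

For the second kind, fix a node $j$ and first undo the switches in tuples containing $j$. This costs $\tilde O(\omega^2)$ times their number in squared norm. The remaining switches do not depend on the pairs being resampled, so Lemma 5.2 applies to these pairs one at a time.

In the resulting terms $p\|\partial_e(\text{switched})-\partial_e(\text{original})\|_*^2$, put the undone switches back. By Lemma 5.3, this again costs $\tilde O(\omega^2)$ times their number. Now sum over $j$. Each tuple is counted $g$ times and each pair once, so Lemma 5.3 bounds the remaining terms as well.

The expected conditional variance is therefore $\tilde O(k\omega\sigma)$, and the fluctuation of $w$ is negligible.

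**Mean of $w$:** Let $a_{ij},a'_{ij}$ be the old and new adjacencies between a group node $i$ and another node $j$. Let $\delta_{ij}=\mathbb E(a'_{ij}-a_{ij})$. Within one group, $\delta$ has zero row and column sums, and it has $O(np)$ nonzero entries, each $O(|\lambda|\sqrt n\,p)$. So $\|\delta\|_F\lesssim|\lambda|\sigma$.

Every affected triangle consists of two conditioned pairs and one pair of $x$. Write the latter as $p+\bar x$.

The $p$ part counts two-edge paths and has coordinate sum zero. At a layer node $j$ it changes by $p\sum_i\delta_{ij}r_i$, and at a group node $i$ by $p\sum_j\delta_{ij}r_j$, where $r$ denotes degrees in the conditioned bipartite graph. Within a group the $r_i$ differ by $\tilde O(\sqrt{np})$. Given the group's own edges and tuples, the $r_j$ on its tuples are i.i.d. with variance at most $np$. Thus each group contributes a vector of root mean square norm $\tilde O(\omega\sigma|\lambda|)$.

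The $\bar x$ part has mean zero unless its pair is $jv$, with $v$ in an earlier layer than $j$. In that case $a'_{iv}$ is independent of $(a'_{ij},x_{jv})$, so the triangle has mean

$$(a_{iv}+\delta_{iv})\,\mathbb E(a'_{ij}\bar x_{jv}).$$

The second factor is $O(p|\lambda|)$. It vanishes unless $j$ is in a tuple of the group and $v$ is an original tuple node of its leader. Each of $O(np)$ layer nodes therefore receives $O(np^2|\lambda|)$, giving norm $O(\omega\sigma|\lambda|)$. The terms with $\delta_{iv}$ give each group node $O(\omega\sigma^2\lambda^2)=\tilde O(\omega\sigma|\lambda|)$.

The terms with $a_{iv}$ affect only the leader among the group nodes. They give it

$$\sum_{\text{tuples}}\mathbb E(y_{\rm new}-y_{\rm old})=\sum_{\text{tuples}}\frac{g-1}g\,\mathbb E\big((\lambda[y_{j'}-y_j])_+\,(y_{j'}-y_j)\big)=\lambda\sigma_g^2,$$

by the symmetry of $y_{j'}-y_j$. The coordinate sum of the $\bar x$ part is three times its sum over group nodes. Summed over groups, all errors are $\tilde O(k\omega)$. This proves (13).

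**The law of $G_0$:** Condition on all pairs except those between group nodes and other nodes. The groups are then independent.

For one group, reveal its edges outside the tuples and the tuples as sets. Then reveal the new and old colorings, tuple by tuple in layer order. Given the past, the new coloring of tuple $t$ has density $1+b_t(j)$ with respect to the uniform law, where $j$ is the leader's new node and

$$b_t(j)=\frac\lambda g\sum_{j'}[y_j-y_{j'}].$$

Put $v_t=\frac1g\sum_jb_t(j)^2$. For the group of a leader in $S$, let $P_1$ be the law of this record. Under $P_0$ there is no star, the new colorings are uniform, and each old coloring has the same conditional law, given the new one and the past, as under $P_1$. The new edges have the null law under $P_0$. The colorings contribute the factor $\prod_t(1+b_t)$ to the likelihood ratio.

For a group in $U'$, the same description bounds the relative entropy from the null law by $\mathbb E\sum_t v_t=O(\lambda'^2\sigma^2)$. The total over $U'$ is $\tilde O(k^2/n)=o(1)$. So these groups may be given the null law. Let $\mathcal H$ consist of their edges and the conditioned pairs.

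For a leader in $S$, the $v_t$ are independent given the original colorings, and each is at most $\lambda^2\omega^2L^2\le n^{-c}$. So wop

$$\sum_tv_t=(1+o(1))\lambda^2\sigma_g^2=(1+o(1))\,2r\log n\cdot\sigma^2/\sigma_g^2 .$$

This is less than $2r'\log n$ if $g$ is large. Stop switching if the sum would exceed $2r'\log n$, which changes the law by $o(1)$ over all groups. Then append extra signs, fair under $P_0$ and with biases at most $n^{-c}$ under $P_1$, until the sum of the variances equals $2r'\log n$.

At each step,

$$\mathbb E_{P_0}[(1+b_t)^z\mid\text{past}]=\exp\{(z(z-1)/2+o(1))v_t\},$$

uniformly. The product therefore satisfies (10).

Finally, the star shifts a $\mathrm{Bin}(\ell,p)$ degree by $\bar d\le n^{-c}\sqrt{np}$. Its likelihood ratio is $1+o(1)$ wop under both laws. After a change of superpolynomially small total variation, it always lies in $[1/2,2]$. It is independent of the colorings, so (10) is unaffected. This proves (iii). ∎

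### 5.3 Proof of the lower bounds in Theorems 3.1 and 3.2

Choose $r'>r$ below the relevant threshold. Apply Proposition 5.4 with $|W|=n-n_0$, and then apply Theorem 3.3 conditionally on $(S,G_0,G_1)$. The set $\iota(S)$ is uniform in $[n]$. It is therefore enough to prove impossibility for an observer who sees $\iota$, $\mathcal H$ and all $\xi_i$. Condition on $\mathcal H$, and put $\Lambda_i=\Lambda(\xi_i)$.

**Detection:** We use Ingster's truncated second moment argument. Take $t=1$ if $\alpha\le1/3$, and $t=\sqrt{1-\beta}/(1-\sqrt{1-\beta})$ otherwise. Then $t\le1$, and $r'<\rho(\alpha)$ is equivalent to

$$1-\beta-t\beta+t(1+t)r'<0 .$$

Let $\tilde\Lambda=\Lambda\,1\{\Lambda\le n^\beta\}$. By (10) with $z=1+t$, both

$$kP_1(\Lambda>n^\beta)\qquad\text{and}\qquad(k^2/|U|)\,\mathbb E_{P_0}\tilde\Lambda^2$$

are at most $n^{1-\beta-t\beta+t(1+t)r'+o(1)}=o(1)$.

The truncated likelihood ratio $\mathbb E_S\prod_{i\in S}\tilde\Lambda_i$ thus has null mean $1-o(1)$. Comparing the overlap of two independent copies of $S$ with a binomial variable, its second moment is at most

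$$\exp\{(k^2/|U|)\,\mathbb E_{P_0}\tilde\Lambda^2\}=1+o(1).$$

The total variation distance tends to $0$.

**Localization:** The posterior of $S$ is proportional to $\prod_{i\in S}\Lambda_i$. So the $k$ largest $\Lambda_i$ are optimal for both criteria.

Let $\tau_y=n^{2\sqrt{r'y}-r'}$ for $y>0$. By (10) and the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998), $\log\Lambda/\log n$ obeys a large deviation principle at speed $\log n$. Its rate is $(u+r')^2/(4r')$ under $P_0$ and $(u-r')^2/(4r')$ under $P_1$. In particular,

$$P_0(\Lambda>\tau_y)=n^{-y+o(1)},\qquad P_1(\Lambda<\tau_y)=n^{-(\sqrt{r'}-\sqrt y)_+^2+o(1)} .$$

If $r'<\beta$, take $r'<y<\beta$. Far more than $k$ nodes outside $S$ exceed $\tau_y$, while only $o(k)$ nodes of $S$ do. The overlap is $o(k)$.

If $\sqrt{r'}<1+\sqrt{1-\beta}$, take $y<1$ with $(\sqrt{r'}-\sqrt y)_+^2<1-\beta$. With probability tending to $1$, some node outside $S$ lies above $\tau_y$ and some node of $S$ lies below it. Exact localization fails. ∎

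### 5.4 Proof of the remaining statements

Let $G\sim G(n,p)$ be independent of $S$, and write $Z_v=Z_v(G)$.

**Under $H_0$:** Given the neighbors of $v$, the variable $T_v$ is a centered binomial, wop with variance $(1+o(1))\sigma^2$. Also $Z_v=T_v/\sigma+o(1)$ wop. Since $\sigma$ is a positive power of $n$, the binomial tail estimates give

$$\mathbb P(\pm Z_v\ge x_y+O(1))=n^{-y+o(1)}. \tag{14}$$

We claim that, for $0<y<1$,

$$\operatorname{Var}F_y\le n^{1-y+o(1)}. \tag{15}$$

Let $\chi_v=1\{Z_v\ge x_y-2\}$, $N=\sum_v\chi_v$, and $\bar A=A-pJ$. Define

$$K_{ij}=\sum_vf'(Z_v)(A_{vi}A_{vj}-p^2).$$

Substituting $A=\bar A+pJ$ gives $\|K\|_F^2=\tilde O(n^2p^2N)$ wop.

Adding a non-edge $ij$ changes $\sigma Z_v$ by $A_{vi}A_{vj}-p^2$ for $v\ne i,j$, and changes $\sigma Z_i$ by $(\bar AA)_{ji}-p^2$. Wop these changes are $o(\sigma)$. By Taylor's theorem, the change in $F_y$ is at most a constant times

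$$\frac{|K_{ij}|+\chi_i(|(\bar AA)_{ji}|+p^2)+\chi_j(|(\bar AA)_{ij}|+p^2)}{\sigma}+\frac1{\sigma^2}\sum_v\chi_v(A_{vi}A_{vj}+p^4).$$

We have $\sum_j(\bar AA)_{ji}^2=\tilde O(n^2p^2)$ and $\sum_{i\ne j}(\sum_v\chi_vA_{vi}A_{vj})^2=\tilde O(\omega^2n^2p^2N)$. So $p$ times the sum of the squared changes is $\tilde O(N)$. In Lemma 5.2, restricting to non-edges costs only a factor $1/(1-p)$. Now (14) gives (15).

Thus the number of $v$ with $Z_v\ge x_y+O(1)$ is $n^{1-y+o(1)}$ with probability tending to $1$.

**Under $H_1$:** For $v\in S$, add the clique edges at $v$ first. Each changes $T_v$ by $\tilde O(\omega)$, for a total of $o(\sigma)$. Each of the other $(1-o(1))k^2/2$ new edges then adds $1$. For $v\notin S$, the change is $\tilde O((1+kp)^2)=o(\sigma)$. Hence wop, uniformly in $v$,

$$Z_v(G\cup K_S)=Z_v+x_r1\{v\in S\}+o(\sqrt{\log n}), \tag{16}$$

and the same expression gives $T_v(G\cup K_S)/\sigma$.

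Suppose $r>\beta$, and take $\beta<y<r$. By (14) and (16), only $o(k)$ nodes outside $S$ exceed $x_y$, and all but $o(k)$ nodes of $S$ do. This gives partial localization.

Suppose $\sqrt r>1+\sqrt{1-\beta}$. Union bounds give $\min_{v\in S}Z_v\ge-x_{1-\beta+\epsilon}$ and $\max_vZ_v\le x_{1+\epsilon}$, for any fixed $\epsilon>0$. So $S$ heads the ranking. The algorithm stops there, because $np^k\to0$.

The egonet test has threshold $(1+o(1))\sigma x_{c_0}$, so its size tends to $0$. The random set $S$ meets $\{v:Z_v\ge x_y\}$ with probability tending to $1$ if $y<1-\beta$, and tending to $0$ if $y>1-\beta$. By (16), the power tends to $1$ if $\sqrt r+\sqrt{1-\beta}>\sqrt{c_0}$, and to $0$ if $\sqrt r+\sqrt{1-\beta}<1$. This proves Theorem 3.1(c), and Theorem 3.1(b) for $\alpha\ge1/3$.

**The count test:** Let $\alpha<1/3$ and $r>\beta-1/2$. Choose $r_0$ with $\beta-1/2<r_0<\min\{r,1/4\}$, and put $y=4r_0$.

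The set $S$ contains $n^{1-\beta-r_0+o(1)}$ nodes with $x_{r_0}\le Z_v\le x_y-1$. By (16), planting raises $f(Z_v)$ from $0$ to $1$ at each of them, and lowers it at no node of $S$.

For any $v$, define

$$\epsilon_v=\sigma^{-1}\sum_{ij\subset S,\ ij\notin G}(A_{vi}A_{vj}-p^2).$$

For $v\notin S$ this is the change in $Z_v$. Bernstein's inequality gives $\epsilon_v^2=\tilde O((1+kp)^3/\sigma^2)=\tilde O(n^{-1/2})$ wop for these $v$. On $S$ we have $|\epsilon_v|\le1$ wop. By Taylor's theorem, the total change in $F_y$ outside $S$ has absolute value at most

$$\sigma^{-1}\sum_{ij\subset S}|K_{ij}|+O\Big(\sum_{v\in S}\chi_v\Big)+\tilde O(N/\sqrt n).$$

Averaging over $S$, these terms are $\tilde O(p\sqrt N)$, $O(kN/n)$ and $\tilde O(\sqrt N)$. Each is $\tilde O(\sqrt N)$. So the change outside $S$ and the null fluctuation (15) are both at most $n^{1/2-2r_0+o(1)}$ in probability.

Since $1-\beta-r_0>1/2-2r_0$, we may fix an exponent $\gamma$ strictly between these two numbers. The test that rejects when $F_y>\mathbb E_{H_0}F_y+n^\gamma$ has both error probabilities tending to $0$. ∎
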